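\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xm}{\mathbf{X}_m}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large A Short Proof of Posterior Consistency for Nonparametric Bayesian Input Models in Stochastic Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input distributions of a stochastic simulation have to be learned from data. Xie, Li, Wu and Zhang model them by Dirichlet process mixtures (DPM) with Gamma, Gaussian and Beta kernels, and their framework rests on the theorem that the posterior is weakly consistent. We give one short, self-contained proof for all three kernels. Its main step shows that a density lies in the Kullback--Leibler support of the prior as soon as its divergence from a prior draw is \emph{finite} with positive probability. The reason is that the unused part of the stick-breaking series supplies a dominating function. Finiteness follows from the mean of a geometric random variable. The proof also needs fewer hypotheses: an entropy condition suffices for the Beta kernel, and the same condition with a finite mean suffices for the Gamma kernel. We then recover the convergence of the empirical credible interval, with a corrected error bound.
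\end{abstract}

\noindent{\bf Keywords:} Dirichlet process mixtures, posterior consistency, Kullback--Leibler support, stick-breaking, input uncertainty, stochastic simulation

\section{Introduction}

A simulation of a queue or a production line is driven by input models, such as the distribution of service times. When these are fitted to a finite sample, the fitting error passes into every performance estimate. Xie, Li, Wu and Zhang \cite{XLWZ} measure this error by placing a Dirichlet process mixture (DPM) prior on the input density, simulating at posterior draws, and reporting a percentile credible interval (CrI). Their main theoretical result, Theorem~1 of \cite{XLWZ}, is the \textit{weak posterior consistency} of DPM with Gamma, Gaussian and Beta kernels. That theorem is the subject of this paper.

By the theorem of Schwartz \cite{Schwartz}, weak consistency holds if the prior charges every Kullback--Leibler (K-L) neighborhood of the true density. This property was established for Gaussian mixtures in \cite{GGR,Tokdar}, for Bernstein polynomials in \cite{PW}, and for many other kernels in \cite{WG}; see Chapter~7 of \cite{GvdV} for a textbook account and \cite{BG} for sieve priors. Recent work on Hellinger consistency still takes its K-L criteria from this literature \cite{BW}. The established proofs for DPM have two stages. They first construct a mixture close to the true density in K-L divergence, and then show that the divergence stays small when the mixing distribution is perturbed. Both stages need lower bounds on mixture densities, and these bounds account for most of the work.

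\textit{We obtain the lower bound for both stages from the prior itself.} In the representation of Sethuraman \cite{Sethuraman}, a DPM density is a finite mixture plus a multiple of an independent copy of itself. If this copy is at finite divergence from the true density, then dominated convergence applies, however the finite mixture behaves in the tails. Almost everywhere approximation is then enough.

Several ingredients are borrowed. Adding a small multiple of a reference density to control the divergence is the device behind the estimator of Barron, Gy\"orfi and van der Meulen \cite{BGM}. The study in \cite{Nguyen} approximates continuous positive densities by finite Gaussian mixtures, using pointwise convergence, the positive part of the log-ratio, and one added wide component. Neither argument concerns the prior mass of a DPM. Our approximating mixtures are classical (see Chapter~VII of \cite{Feller}), and the parameter sets we use for the Gaussian kernel come from Tokdar \cite{Tokdar}. We have not found the criterion in the first item below in earlier work.

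This paper makes three contributions.
\begin{enumerate}
\item We show that, for these DPM priors, K-L support is equivalent to finiteness of the divergence with positive prior probability.
\item We verify finiteness for all three kernels with a single inequality, obtained from the first atom that falls in a given set. This proves Theorem~1 of \cite{XLWZ} in full, including the Gaussian part, which is quoted there from \cite{Tokdar}. No result of \cite{XLWZ,WG,Tokdar} is used.
\item We remove the continuity, boundedness, positivity and local infimum conditions from the Gamma and Beta parts and from the two corollaries on unknown support.
\end{enumerate}

Section~\ref{sec:frame} describes the model and states the results. Section~\ref{sec:compare} compares them with the existing ones, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendices.

\section{The Bayesian Nonparametric Framework}\label{sec:frame}

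The data $\Xm=\{X_1,\ldots,X_m\}$ are i.i.d.\ from an unknown distribution $F^c$ with density $f^c$. We write $p$ for the prior on input models, $p(\cdot|\Xm)$ for the posterior, and $\log^+t=\max(\log t,0)$.

\subsection{Input Modeling by Stick-Breaking Mixtures}\label{sec:model}

The sample space $\mathfrak X$ and the kernel $h(x|\psi)$, with parameter $\psi\in\Psi$, take one of three forms:
\begin{align*}
&\text{Gamma:} && h(x|V,u)=\frac{(V/u)^V}{\Gamma(V)}x^{V-1}e^{-Vx/u}, && \mathfrak X=(0,\infty), && \Psi=(0,\infty)^2;\\
&\text{Gaussian:} && h(x|u,\sigma)=\sigma^{-1}\varphi\big((x-u)/\sigma\big), && \mathfrak X=\R, && \Psi=\R\times(0,\infty);\\
&\text{Beta:} && h(x|\omega,\beta)=\frac{x^{\omega-1}(1-x)^{\beta-1}}{\mathrm B(\omega,\beta)}, && \mathfrak X=(0,1), && \Psi=(0,\infty)^2.
\end{align*}
Here $\varphi$ is the standard normal density. Endpoints are null sets and are omitted. A known interval $[a_1,a_2]$ is reduced to $[0,1]$ by an affine map. Each kernel is positive and continuous on $\mathfrak X\times\Psi$.

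The DPM prior is the law of $f_G=\int h(\cdot|\psi)\,dG(\psi)$, where $G\sim DP(\alpha,G_0)$, $\alpha>0$, and $G_0$ is a probability distribution on $\Psi$. We assume throughout that $G_0$ has \textit{full support}, meaning that it charges every nonempty open subset of $\Psi$. The base distributions in \cite{XLWZ} are exponential--inverse Gamma, normal--inverse Gamma, and the conjugate prior for the Beta family. All have positive densities on $\Psi$, so all have full support.

The only fact about the Dirichlet process that we need is the following representation \cite{Sethuraman}. If $Z_j\sim\mathrm{Beta}(1,\alpha)$ and $\psi_j\sim G_0$, $j\ge1$, are all independent and $w_j=Z_j\prod_{i<j}(1-Z_i)$, then $G=\sum_jw_j\delta_{\psi_j}$ has law $DP(\alpha,G_0)$. Thus $f_G=\sum_jw_jh(\cdot|\psi_j)$, and for every $k\ge1$,
\begin{equation}\label{eq:split}
f_G=\sum_{j=1}^kw_jh(\cdot|\psi_j)+\Big(1-\sum_{j=1}^kw_j\Big)q_k,
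\end{equation}
where $q_k$ is given by the same series applied to $(Z_j,\psi_j)_{j>k}$. In particular, $q_k$ has the same law as $f_G$ and is independent of $(w_j,\psi_j)_{j\le k}$.

\subsection{Posterior Consistency of Input Models}\label{sec:consistency}

The posterior is \textit{weakly consistent} at $F^c$ if, almost surely, $p(U|\Xm)\to1$ for every weak neighborhood $U$ of $F^c$. The related definitions are recalled in Appendix~\ref{app:consistency}.

\begin{theorem}\label{thm:main}
Suppose that $G_0$ has full support and that $\int f^c\log^+f^c<\infty$. In each of the following cases, $f^c$ is in the K-L support of the DPM prior and the posterior is weakly consistent at $F^c$.
\begin{itemize}
\item[(i)] The kernel is Gamma, and $\int_0^\infty xf^c(x)\,dx<\infty$.
\item[(ii)] The kernel is Gaussian, $\int|x|^\eta f^c(x)\,dx<\infty$ for some $\eta\in(0,1)$, and there are constants $\sigma_1,b_1,b_2>0$, $c_1\in(0,\eta)$ and $c_2>c_1$ such that, for all large $x>0$, the inequalities
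\begin{equation}\label{eq:tails}
\max\{G_0(S_x),G_0(S_x')\}\ge b_1x^{-c_1},\qquad G_0(T_x)>1-b_2x^{-c_2}
\end{equation}
hold both for $G_0$ and for its image under $(u,\sigma)\mapsto(-u,\sigma)$. Here
\begin{gather*}
S_x=[x-\sigma_1x^{\eta/2},\infty)\times[\sigma_1,\infty),\qquad
S_x'=[0,\infty)\times(x^{1-\eta/2},\infty),\\
T_x=(-\infty,x)\times(0,e^{x^\eta-1/2}).
\end{gather*}
\item[(iii)] The kernel is Beta.
\end{itemize}
\end{theorem}

This statement contains Theorem~1 of \cite{XLWZ}. Part~(i) there assumes, among other things, that $f^c$ is bounded and that $\int\max(x^{-2-\zeta},x^{2+\zeta})f^c(x)\,dx<\infty$ for some $\zeta>0$. These give our entropy and mean conditions. Part~(ii) there assumes $|\int f^c\log f^c|<\infty$, the same moment, and the same four inequalities on $G_0$. Part~(iii) there assumes that $f^c$ is continuous on a compact interval, which makes it bounded.

The proof is in Appendix~\ref{app:consistency}. The conclusion remains true when $\alpha$ is given a prior, as it is in the sampler of \cite{XLWZ}. It also extends to unknown boundaries. In that model the boundary is drawn from a prior $\Pi$, and the DPM is then rescaled or shifted to the resulting interval.

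\begin{corollary}\label{cor:beta}
Let $f^c$ vanish outside $[a_1,a_2]$, with $\int f^c\log^+f^c<\infty$. If $\Pi\big((-\infty,a_1]\times[a_2,\infty)\big)>0$, then the DPM with rescaled Beta kernel has a weakly consistent posterior at $F^c$.
\end{corollary}

\begin{corollary}\label{cor:gamma}
Let $f^c$ vanish outside $[a_0,\infty)$, with finite mean and $\int f^c\log^+f^c<\infty$. If $\Pi\big((-\infty,a_0]\big)>0$, then the DPM with shifted Gamma kernel has a weakly consistent posterior at $F^c$.
\end{corollary}

\subsection{Asymptotic Properties of the CrI}\label{sec:cri}

We next record the application for which Theorem~\ref{thm:main} is used in \cite{XLWZ}. The arguments for this part are standard. Let $\mu(F)$ be the mean response of the system under input $F$. Given $\Xm$, draw $\widetilde F^{(1)},\ldots,\widetilde F^{(B)}$ independently from the posterior. Put $\mu_b=\mu(\widetilde F^{(b)})$, let $\bar Y_b$ be the average of $n_b$ replications at $\widetilde F^{(b)}$, and let $n_{\min}=\min_bn_b$. Write $F_W$ and $q_W$ for the distribution and quantile functions of $W=\mu_1$ given $\Xm$. The empirical and exact intervals are
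\[
\widehat I(\alpha^*)=\big[\bar Y_{(\lceil(\alpha^*/2)B\rceil)},\bar Y_{(\lceil(1-\alpha^*/2)B\rceil)}\big],\qquad
I(\alpha^*)=\big[q_W(\alpha^*/2),q_W(1-\alpha^*/2)\big].
\]
Their Hausdorff distance $d_H$ is the larger of the two endpoint errors.

\begin{theorem}\label{thm:cri}
Consider the following conditions:
(1) $F_W$ is continuous, is strictly increasing on $\{0<F_W<1\}$, and has a finite second moment;
(2) given $\Xm$ and $\widetilde F^{(b)}$, the output $\bar Y_b$ has mean $\mu_b$ and variance at most $C_\sigma^2/n_b$;
(3) $\mu$ is continuous at $F^c$ in the L\'evy--Prokhorov metric;
(4) the posterior is weakly consistent at $F^c$.
\begin{itemize}
\item[(i)] Under (1) and (2), with $v=F_W(1-F_W)$,
\begin{equation}\label{eq:cri}
\E\Big[\int_0^1d_H\big(\widehat I(\alpha^*),I(\alpha^*)\big)\,d\alpha^*\,\Big|\,\Xm\Big]
\le\frac{2C_\sigma}{\sqrt{n_{\min}}}+2\int_\R\min\Big\{\sqrt{v(y)/B},\,2v(y)\Big\}\,dy.
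\end{equation}
As $B,n_{\min}\to\infty$, the right side tends to zero, and $\bar Y_{(\lceil\gamma B\rceil)}\to q_W(\gamma)$ in probability given $\Xm$ for every $\gamma\in(0,1)$. Hence $d_H(\widehat I(\alpha^*),I(\alpha^*))\to0$ in the same sense for every $\alpha^*\in(0,1)$.
\item[(ii)] Under (1)--(4), let $\epsilon,\delta>0$, $\gamma\in(0,1)$ and $0<\rho<2\min(\gamma,1-\gamma)$. There is $M_0=M_0(\epsilon,\delta,\rho)$ such that, for each $m>M_0$, with probability greater than $1-\epsilon$ over the data,
\[
\Prob\big(|\bar Y_{(\lceil\gamma B\rceil)}-\mu(F^c)|<\delta\,\big|\,\Xm\big)>1-\rho
\]
once $B$ and $n_{\min}$ exceed thresholds that may depend on $\Xm$.
\end{itemize}
\end{theorem}

This is Theorem~2 of \cite{XLWZ}, with Condition~(1) in the form used there, and with one correction. The last term of \eqref{eq:cri} is printed there as $2C_1B^{-1/2}\int y^2dF_W(y)$ with an absolute constant $C_1$, and that version cannot hold. Indeed, take a noiseless simulation, so that $C_\sigma$ may be arbitrarily small, and replace $\mu$ by $t\mu$. The left side of \eqref{eq:cri} is a positive multiple of $t$, while the printed term is a multiple of $t^2$. The inequality therefore fails for small $t>0$.

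\section{Comparison Study}\label{sec:compare}

\subsection{Structure of the Proofs}

Table~\ref{tab:compare} lists the steps of the existing proofs of Theorem~\ref{thm:main} and what takes their place. Both routes end with Schwartz's theorem, whose proof we include. The saving comes from the fact that no kernel-specific estimate has to make the divergence small. It only has to make it finite, and crude bounds do that. In return we rely on stick-breaking, whereas the criteria of \cite{WG} apply to any prior on $G$ with large weak support. That extra generality plays no part in Theorem~1 of \cite{XLWZ}.

\begin{table}[ht]
\centering
\caption{Steps in the proof of posterior consistency}\label{tab:compare}
\small
\begin{tabular}{|p{2.5cm}|p{6.4cm}|p{5.2cm}|}
\hline
Step & Existing proofs \cite{XLWZ,WG,Tokdar} & Present proof\\ \hline
Approximation & Convergence in K-L divergence. For the Gamma kernel this takes four lemmas, with Stirling and digamma estimates. & Almost everywhere convergence only (Lemma~\ref{lem:dense}).\\ \hline
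Prior mass & Truncation to compact sets, equicontinuity, Arzel\`a--Ascoli, and the weak support of the Dirichlet process. & Dominated convergence in finitely many parameters (Lemma~\ref{lem:finite}).\\ \hline
Tails & Separate arguments for each kernel. The Gaussian case uses almost sure tail bounds for the Dirichlet process \cite{DS}. & The mean of a geometric variable (Lemma~\ref{lem:hit}).\\ \hline
\end{tabular}
\end{table}

\subsection{Test Examples}

The first four test distributions in \cite{XLWZ} fall outside the consistency theorem of that paper, although the Gamma DPM fits them well numerically. Theorem~\ref{thm:main}(i) covers three of them, with no need to estimate the left endpoint. The Pareto density with shape $1.1$ is bounded and has a finite mean. The shifted Gamma and Weibull densities with shape $0.5$ have finite means, and their only singularity is of order $(x-1)^{-1/2}$, so $f^c\log^+f^c$ is integrable. The fourth, a log-logistic distribution with shape $0.5$, has infinite mean and is not covered.

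\section{Conclusions}\label{sec:concl}

Weak consistency of the three DPM input models has a common explanation. The first terms of the stick-breaking series approximate the true density, and the remaining terms keep the mixture from being too small where the approximation is poor. Separating these two roles gives a short proof under weaker hypotheses. The convergence of the empirical CrI carries over to the larger class of input distributions.

\appendix

\section{Appendix: Posterior Consistency of DPM Input Models}\label{app:consistency}

\begin{definition}
A weak neighborhood of $f^c$ is a set containing all densities $g$ with $|\int\phi_ig-\int\phi_if^c|<\epsilon$ for $i=1,\ldots,r$, for some $\epsilon>0$ and bounded continuous functions $\phi_1,\ldots,\phi_r$.
\end{definition}

\begin{definition}
For a density $g$, let
\[
K(g)=\int f^c\log\frac{f^c}{g},\qquad K^+(g)=\int f^c\log^+\frac{f^c}{g},
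\]
with both integrals over $\{f^c>0\}$. The density $f^c$ is in the K-L support of $p$ if $p\{g:K(g)<\epsilon\}>0$ for every $\epsilon>0$.
\end{definition}

Since $K\le K^+$, it is enough to make $K^+$ small. By a \textit{finite mixture} we mean a finite convex combination of the densities $h(\cdot|\psi)$, with zero weights discarded.

\begin{lemma}\label{lem:dense}
For each of the three kernels, every density on $\mathfrak X$ is an almost everywhere limit of finite mixtures.
\end{lemma}

\pf{Lemma~\ref{lem:dense}}
It suffices to approximate in $L^1$ and pass to a subsequence. We may therefore assume that the density, say $g$, is continuous with compact support in $\mathfrak X$, since such densities are $L^1$-dense among all densities. Extend $g$ by zero. For the Gamma, Beta and Gaussian kernels respectively, let $g_k(x)$ be the finite sum
\begin{align*}
\frac1k\sum_{j\ge0}g\Big(\frac jk\Big)\,h\Big(x\Big|j+1,\frac{j+1}k\Big)&=\E\,g(N/k), && N\sim\mathrm{Poisson}(kx),\\
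\frac1{k+1}\sum_{j=0}^kg\Big(\frac jk\Big)\,h(x|j+1,k-j+1)&=\E\,g(N/k), && N\sim\mathrm{Binomial}(k,x),\\
\frac1{k^2}\sum_{j\in\mathbb Z}g\Big(\frac j{k^2}\Big)\,h\Big(x\Big|\frac j{k^2},\frac1k\Big)&=\int g\Big(x+\frac{[z]_k}k\Big)\varphi([z]_k)\,dz,
\end{align*}
where $[z]_k$ is $z$ rounded down to the grid $\{j/k-kx:j\in\mathbb Z\}$. The right sides tend to $g(x)$, by the weak law of large numbers in the first two cases and by dominated convergence in the third. On the left, the coefficients of the kernels add up to a Riemann sum $s_k\to\int g=1$. So for large $k$ the functions $g_k/s_k$ are finite mixtures converging pointwise to $g$. By Scheff\'e's lemma they converge in $L^1$. \done

The next lemma is the main step.

\begin{lemma}\label{lem:finite}
If $\Prob(K^+(f_G)<\infty)>0$, then $\Prob(K^+(f_G)<\epsilon)>0$ for every $\epsilon>0$.
\end{lemma}

\pf{Lemma~\ref{lem:finite}}
Let $\Delta_k=\{w\in(0,1)^k:\sum_jw_j<1\}$, and let $\nu_k$ be the law of $(w_j,\psi_j)_{j\le k}$. The map $(Z_j)_{j\le k}\mapsto(w_j)_{j\le k}$ is a homeomorphism of $(0,1)^k$ onto $\Delta_k$, and $G_0$ has full support. Hence $\nu_k$ charges every nonempty open subset of $\Delta_k\times\Psi^k$. For a density $q$, define
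\[
O_k(q)=\Big\{(w,\psi)\in\Delta_k\times\Psi^k:\ K^+\Big(\sum_{j=1}^kw_jh(\cdot|\psi_j)+\Big(1-\sum_{j=1}^kw_j\Big)q\Big)<\epsilon\Big\}.
\]

Suppose that $K^+(q)<\infty$. For any $a\in(0,1)$, the inequality $g_n\ge aq$ implies $\log^+(f^c/g_n)\le\log(1/a)+\log^+(f^c/q)$, and the right side is $f^c$-integrable. By dominated convergence,
\begin{equation}\label{eq:dct}
g_n\ge aq\ \text{ and }\ g_n\to g\ \text{ a.e.}\quad\Longrightarrow\quad K^+(g_n)\to K^+(g).
\end{equation}
This has two consequences. First, every $O_k(q)$ is open: along a sequence converging in $\Delta_k\times\Psi^k$, the mixtures converge pointwise and the coefficient of $q$ stays bounded away from zero. Second, some $O_k(q)$ is nonempty. To see this, choose $a\in(0,1)$ with $-\log(1-a)<\epsilon$, and take finite mixtures $f_n\to f^c$ a.e.\ from Lemma~\ref{lem:dense}. By \eqref{eq:dct},
\[
K^+\big((1-a)f_n+aq\big)\to K^+\big((1-a)f^c+aq\big)\le-\log(1-a)<\epsilon.
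\]
For large $n$, the weights and atoms of $(1-a)f_n$ thus give a point of some $O_k(q)$. We have shown that
\begin{equation}\label{eq:some}
K^+(q)<\infty\quad\Longrightarrow\quad\nu_k(O_k(q))>0\ \text{ for some }k.
\end{equation}

Now condition on $q_k$ in \eqref{eq:split}. By Fubini's theorem, for every $k$,
\[
\Prob(K^+(f_G)<\epsilon)=\E\,\nu_k(O_k(q_k))=\E\,\nu_k(O_k(f_G)).
\]
If the left side were zero, then almost surely $\nu_k(O_k(f_G))=0$ for all $k$. By \eqref{eq:some} we would have $K^+(f_G)=\infty$ almost surely, contrary to the hypothesis. \done

\begin{remark}
Because $f^c\log^+(g/f^c)\le g$, we have $K\le K^+\le K+1$. So $f^c$ is in the K-L support of the DPM prior if and only if $\Prob(K(f_G)<\infty)>0$.
\end{remark}

To check finiteness we keep a single term of the series. Put $\kappa=-\E\log\big(Z_1(1-Z_1)\big)$, which is finite for every $\alpha>0$.

\begin{lemma}\label{lem:hit}
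Fix $x\in\mathfrak X$ and $\ell\ge0$. If $h(x|\psi)\ge e^{-\ell}$ for all $\psi$ in a Borel set $A$ with $G_0(A)>0$, then
\[
L(x):=\E\log^+\frac1{f_G(x)}\le\ell+\frac{\kappa}{G_0(A)}.
\]
\end{lemma}

\pf{Lemma~\ref{lem:hit}}
Let $J$ be the first index with $\psi_J\in A$. It is geometric with mean $1/G_0(A)$, and it is independent of the weights. The product formula for $w_j$ gives $\E\log(1/w_j)\le\kappa j$, so $\E\log(1/w_J)\le\kappa/G_0(A)$. The claim follows from $f_G(x)\ge w_Je^{-\ell}$. \done

The last lemma is Schwartz's theorem \cite{Schwartz}. We give the usual proof for completeness.

\begin{lemma}\label{lem:schwartz}
If $f^c$ is in the K-L support of a prior $p$ on densities on $\R$, then the posterior is weakly consistent at $F^c$.
\end{lemma}

\pf{Lemma~\ref{lem:schwartz}}
The weak topology is metrizable, so it is enough to treat one neighborhood at a time. After rescaling the functions $\pm\phi_i$, its complement is covered by finitely many sets $D=\{g:\int\phi g\ge\int\phi f^c+2\delta\}$ with $0\le\phi\le1$ and $\delta>0$. With $R_m(g)=\prod_{i\le m}g(X_i)/f^c(X_i)$, Bayes' formula reads
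\[
p(D|\Xm)=\frac{e^{m\delta^2}\int_DR_m\,dp}{e^{m\delta^2}\int R_m\,dp}.
\]
Let $H_m$ be the event $\{m^{-1}\sum_{i\le m}\phi(X_i)\le\int\phi f^c+\delta\}$. By the strong law, almost surely it occurs for all large $m$. For $g\in D$, Hoeffding's inequality gives $\E_{f^c}[1_{H_m}R_m(g)]\le\Prob_g(H_m)\le e^{-2m\delta^2}$. Hence $\sum_m1_{H_m}e^{m\delta^2}\int_DR_m\,dp$ has finite mean, and the numerator tends to zero almost surely.

For each $g$ with $K(g)<\delta^2$, the strong law gives $e^{m\delta^2}R_m(g)\to\infty$ almost surely. These $g$ have positive prior mass. By Fubini's theorem and Fatou's lemma, the denominator tends to infinity almost surely. \done

\pf{Theorem~\ref{thm:main}}
By Tonelli's theorem,
\[
\E K^+(f_G)\le\int f^c\log^+f^c+\int f^c(x)L(x)\,dx.
\]
If the last integral is finite, then $K^+(f_G)<\infty$ almost surely, and Lemmas~\ref{lem:finite} and~\ref{lem:schwartz} give the theorem. We bound $L$ by Lemma~\ref{lem:hit}.

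\medskip\noindent\underline{Part (i).} Take $A=[\frac12,1]\times[1,2]$. For $(V,u)\in A$ and $x>0$,
\[
(V/u)^V\ge\tfrac14,\qquad\Gamma(V)\le2,\qquad x^{V-1}\ge e^{-x},\qquad e^{-Vx/u}\ge e^{-x}.
\]
So $h(x|V,u)\ge e^{-2x}/8$, and $L(x)\le2x+\log8+\kappa/G_0(A)$. This is $f^c$-integrable because the mean is finite.

\medskip\noindent\underline{Part (ii).} For $x>0$, take $A_x=(S_x\cup S_x')\cap T_x$. By \eqref{eq:tails} and $c_1<\min(c_2,\eta)$, there is $x_0>0$ such that
\[
G_0(A_x)\ge b_1x^{-c_1}-b_2x^{-c_2}\ge x^{-\eta}\qquad\text{for }x\ge x_0.
\]
Let $(u,\sigma)\in A_x$. Membership in $T_x$ gives $x-u>0$ and $\log\sigma\le x^\eta$. Membership in either $S_x$ or $S_x'$ gives $x-u\le\sigma x^{\eta/2}$. Therefore
\[
-\log h(x|u,\sigma)=\log\sqrt{2\pi}+\log\sigma+\frac{(x-u)^2}{2\sigma^2}\le1+2x^\eta.
\]
Thus $L(x)\le1+(2+\kappa)|x|^\eta$ for $x\ge x_0$. Reflection gives the same bound for $x\le-x_0$. For $|x|\le x_0$, take $A=[0,1]\times[1,2]$. The kernel has a positive minimum on $[-x_0,x_0]\times A$, so $L$ is bounded on $[-x_0,x_0]$. The moment condition now makes $L$ integrable against $f^c$.

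\medskip\noindent\underline{Part (iii).} Take $A=[\frac12,1]^2$. For $(\omega,\beta)\in A$, we have $x^{\omega-1}(1-x)^{\beta-1}\ge1$ and $\mathrm B(\omega,\beta)\le\mathrm B(\frac12,\frac12)=\pi$. So $L(x)\le\log\pi+\kappa/G_0(A)$ on all of $(0,1)$. \done

\pf{Corollaries~\ref{cor:beta} and~\ref{cor:gamma}}
Condition on a boundary whose interval contains $[a_1,a_2]$, respectively $[a_0,\infty)$. Regarded as a density on this larger interval, $f^c$ satisfies the hypotheses of Theorem~\ref{thm:main}(iii), respectively (i), after an affine change of variable. Such a change preserves $K$. So $\{K<\epsilon\}$ has positive conditional prior probability for every $\epsilon>0$. These boundaries have positive $\Pi$-measure, hence $p\{K<\epsilon\}>0$, and Lemma~\ref{lem:schwartz} applies. A prior on $\alpha$ is handled by conditioning on $\alpha$ in the same way. \done

\section{Appendix: Asymptotic Properties of the CrI}\label{app:cri}

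\pf{Theorem~\ref{thm:cri}(i)}
All expectations are conditional on $\Xm$. We use the classical bound on the $L^1$ error of an empirical distribution function; see \cite{BL}. Let $\widehat F_Y$ and $\widehat F_\mu$ be the empirical distribution functions of $(\bar Y_b)$ and $(\mu_b)$, and put $Q(t)=\bar Y_{(\lceil tB\rceil)}$. Computing the area between the graphs of $\widehat F_Y$ and $F_W$ in two ways gives
\[
\Lambda:=\int_0^1|Q-q_W|\,dt=\int_\R|\widehat F_Y-F_W|\,dy\le\frac1B\sum_{b=1}^B|\bar Y_b-\mu_b|+\int_\R|\widehat F_\mu-F_W|\,dy.
\]
By Condition~(2), the first term on the right has mean at most $C_\sigma/\sqrt{n_{\min}}$. For each $y$, the difference $\widehat F_\mu(y)-F_W(y)$ is an average of $B$ independent centered indicators, each with variance $v(y)$ and mean absolute value $2v(y)$. Its own mean absolute value is therefore at most $\min\{\sqrt{v(y)/B},2v(y)\}$. Since $d_H$ is at most the sum of the two endpoint errors, $\int_0^1d_H\,d\alpha^*\le2\Lambda$, and \eqref{eq:cri} follows. Also $\int v\le\E|W|<\infty$. By dominated convergence, the right side of \eqref{eq:cri} tends to zero, and so does $\E\Lambda$.

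By Condition~(1), $q_W$ is continuous on $(0,1)$. Given $\gamma$ and $\delta>0$, choose $0<\tau<\min(\gamma,1-\gamma)$ such that $|q_W(t)-q_W(\gamma)|\le\delta/2$ for $|t-\gamma|\le\tau$. If $|Q(\gamma)-q_W(\gamma)|\ge\delta$, then monotonicity of $Q$ forces $|Q-q_W|\ge\delta/2$ on $[\gamma,\gamma+\tau]$ or on $[\gamma-\tau,\gamma]$. In that case $\Lambda\ge\delta\tau/2$. By Markov's inequality, the probability of this event tends to zero. \done

\pf{Theorem~\ref{thm:cri}(ii)}
The L\'evy--Prokhorov metric induces the weak topology. Conditions~(3) and~(4) therefore give $\Prob(|W-\mu(F^c)|>\delta/2\,|\,\Xm)\to0$ almost surely. Choose $M_0$ so that, for each $m>M_0$, this quantity is below $\rho/2$ with probability greater than $1-\epsilon$. On that event $|q_W(\gamma)-\mu(F^c)|\le\delta/2$, because $\rho/2<\min(\gamma,1-\gamma)$. By Part~(i), $\Prob(|Q(\gamma)-q_W(\gamma)|<\delta/2\,|\,\Xm)>1-\rho$ for all large $B$ and $n_{\min}$. The triangle inequality completes the proof. \done

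\end{document}
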